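# A short proof of stable medial-axis estimation under regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set satisfying inner and outer rolling ball conditions, whose medial radius function is Lipschitz with constant $K<1$. Let $\mathcal Y\subset S$ be a finite sample that lies within $\varepsilon$ of $\partial S$ and is $h$-dense along it. A theorem of Aaron states that, for small $\varepsilon$ and $h$ and a suitable fixed pruning parameter, the pruned Voronoi diagram of $\mathcal Y$ recovers the inner medial axis with error $O(\varepsilon+h^2)$. We prove it from one quadratic identity and one maximization, with explicit constants. The 2017 statement needs two corrections, which we justify by counterexamples: the support estimator must contain the points lying deep inside $S$, and a factor $r_0$ (the rolling radius) is missing from the squared upper bound on the pruning parameter.

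**Keywords:** Geometric Inference, Medial Axis, Voronoi Diagram.

## 1 Introduction

The medial axis goes back to Blum [6], who used it to describe shapes. For a compact set $S\subset\mathbb R^d$ we consider its inner version, with $B(x,s)$ denoting an open ball:

$$\mathcal M=\{x:\ \text{some } B(x,s),\ s>0,\text{ is maximal for inclusion among the open balls contained in } S\}.\tag{1}$$

An arbitrarily small perturbation of $\partial S$ can add long branches to $\mathcal M$ (see the survey [4]), so an estimate computed from a sample has to be filtered. One approach selects part of the Voronoi diagram of the sample [3, 5, 11]. Another replaces the target by the $\lambda$-medial axis or a variant of it [8, 10, 13]. Aaron [1] follows the first approach with a single parameter $\rho>0$. From a finite set $\mathcal Y$ close to $\partial S$ and an estimator $\hat S$ of $S$, she forms

$$\hat{\mathcal M}_{\rho,\hat S}(\mathcal Y)=\{x\in\hat S:\ x \text{ has two nearest points } y,z \text{ in }\mathcal Y\text{ with }\|y-z\|\ge\rho\}.\tag{2}$$

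Theorem 1 of [1] bounds the error of this estimator under the hypotheses recalled in Section 2. The journal version [2] announces the same rate. We have consulted only its abstract, so our detailed comparisons refer to [1].

The hard part is to find a point of the estimator near a given $m_0\in\mathcal M$. In [1] this takes a chain of nested maximal balls, a deformation of an extremal empty ball, and a trigonometric computation. Here the point is any maximizer over $S$ of

$$x\mapsto d(x,\mathcal Y)-\tfrac{1+K}{2}\,\|x-m_0\|,$$

where $K<1$ is the Lipschitz constant of the radius function on $\mathcal M$. The slope of the penalty is larger than $K$, which keeps the maximizer near $m_0$. It is also smaller than $1$, which forces the maximizer to have two well separated nearest sample points. The other part of the theorem, the absence of spurious branches, uses the same two tangent balls as [1], but one identity replaces the coordinate computation and its case analysis.

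Penalizing by a cone is the classical device behind Ekeland's variational principle [12]. Among geometric results, the closest is the critical point stability theorem of Chazal, Cohen-Steiner and Lieutier [7], which applies to all compact sets and gives a displacement of square-root order. Choi and Seidel [9] proved linear one-sided stability of the unpruned axis for weakly injective planar domains. Moradian, Buchele and Pöschel [14] observed that the interior local maxima of another perturbed distance function lie on the medial axis. Our proof uses none of these results.

Section 2 contains the hypotheses, the theorem and its whole proof. Section 3 derives the statement of [1], with two corrections, and treats two further settings. Section 4 shows that the statement is false without these corrections.

## 2 Regularity hypotheses and main result

Throughout, $S\subset\mathbb R^d$ is nonempty and compact. We write

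$$r(x)=d(x,\partial S),\qquad R=\max_S r,\qquad S_\alpha=\{x\in S:\ r(x)>\alpha\}.$$

The maximal ball centered at $m\in\mathcal M$ has radius $r(m)$. The next three notions are those of [1].

**Definition 1.** *Balls of radius $r_0>0$ roll inside and outside $S$ if every $p\in\partial S$ lies on the boundary of two open balls of radius $r_0$, one contained in $S$ and the other in $S^c$.*

**Definition 2.** *The medial axis is $K$-regular if $|r(m)-r(m')|\le K\|m-m'\|$ for all $m,m'\in\mathcal M$.*

**Definition 3.** *A set $\tilde X$ is an $(a,b)$-estimation of $X$ if $d(\cdot,X)\le a$ on $\tilde X$ and $d(\cdot,\tilde X)\le b$ on $X$.*

**Theorem 1.** *Suppose that balls of radius $r_0$ roll inside and outside $S$ and that $\mathcal M$ is $K$-regular, with $0\le K<1$. Let $\alpha,\varepsilon,h\ge0$ satisfy $\alpha+\varepsilon+h<r_0$. Let $\mathcal Y\subset S$ be a finite $(\varepsilon,h)$-estimation of $\partial S$, and let $S_\alpha\subset\hat S\subset S$. Put $\eta=\varepsilon+h^2/r_0$. Then, whenever $0<\rho\le(r_0-\varepsilon)\sqrt{1-K}$,*

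$$\hat{\mathcal M}_{\rho,\hat S}(\mathcal Y)\ \text{ is a }\ \Big(\frac{8R^2\eta}{\rho^2},\ \frac{2\eta}{1-K}\Big)\text{-estimation of }\mathcal M.$$

*Proof.* Write $f(x)=d(x,\mathcal Y)$ and $\hat{\mathcal M}=\hat{\mathcal M}_{\rho,\hat S}(\mathcal Y)$.

**Step 1: normal segments.** Let $p\in\partial S$, and write its outer ball as $B(p-r_0u,r_0)$ with $\|u\|=1$. An open ball contained in $S$ with $p$ on its boundary is disjoint from the outer ball. It is therefore tangent to it, and equals $B(p+su,s)$ for some $s>0$.

These balls increase with $s$. Let $B(m,\ell)$, with $m=p+\ell u$, be the largest one contained in $S$. The inner rolling condition gives $\ell\ge r_0$. Any open ball in $S$ that contains $B(m,\ell)$ also has $p$ on its boundary, so $B(m,\ell)$ is maximal. Thus $m\in\mathcal M$ and $r(m)=\ell$.

Now let $x\in S$, and take for $p$ a nearest point of $x$ in $\partial S$. Either $x=p$, or $B(x,r(x))$ is one of the balls above. In both cases

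$$x=p+r(x)u,\qquad \|x-m\|=\ell-r(x).\tag{3}$$

If $x\in\mathcal M$, maximality gives $x=m$. Hence $r\ge r_0$ on $\mathcal M$.

**Step 2: one identity.** For $y\in\mathcal Y$ and $s\in\mathbb R$,

$$\|y-(p+su)\|^2-s^2=\|y-p\|^2-2s\langle y-p,u\rangle.\tag{4}$$

The point $y$ is not in the outer ball, and $\|y-m\|\ge r(m)-r(y)\ge\ell-\varepsilon>0$. Taking $s=-r_0$ and $s=\ell$ in (4) therefore gives

$$-\frac{\|y-p\|^2}{r_0}\ \le\ 2\langle y-p,u\rangle\ \le\ \frac{\|y-p\|^2}{\ell}+2\varepsilon.\tag{5}$$

Next take $s=r(x)$ in (4), choose $y$ within $h$ of $p$, and use the left half of (5). For every $x\in S$ we obtain

$$f(x)^2\le r(x)^2+\Big(1+\frac{r(x)}{r_0}\Big)h^2.\tag{6}$$

**Step 3: every point of $\hat{\mathcal M}$ is close to $\mathcal M$.** Let $x\in\hat{\mathcal M}$, with $p,m,\ell$ as in (3). Two nearest points of $x$ in $\mathcal Y$ are at least $\rho$ apart, so one of them, say $y$, satisfies $\|y-p\|\ge\rho/2$. By (4) with $s=r(x)$, the right half of (5), and (3),

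$$f(x)^2-r(x)^2\ \ge\ \Big(1-\frac{r(x)}{\ell}\Big)\|y-p\|^2-2r(x)\varepsilon\ \ge\ \frac{\|x-m\|}{R}\cdot\frac{\rho^2}{4}-2R\varepsilon.$$

By (6), the left side is at most $2Rh^2/r_0$. Hence $\|x-m\|\le 8R^2\eta/\rho^2$.

**Step 4: a point close to a given $m_0\in\mathcal M$.** For any $x\in S$, (3) and $K$-regularity give

$$r(x)=r(m)-\|x-m\|\le r(m_0)+K\|m-m_0\|-\|x-m\|\le r(m_0)+K\|x-m_0\|.$$

Call the last quantity $L$. Since $L\ge r_0$, (6) yields $f(x)^2\le L^2+2Lh^2/r_0\le (L+h^2/r_0)^2$. That is,

$$f(x)\le r(m_0)+K\|x-m_0\|+h^2/r_0\qquad\text{for all }x\in S.\tag{7}$$

Put $\kappa=(1+K)/2$. From now on, let $x$ maximize $f-\kappa\|\cdot-m_0\|$ over the compact set $S$. Comparison with $m_0$ gives

$$f(x)\ge f(m_0)+\kappa\|x-m_0\|\ge r(m_0)-\varepsilon+\kappa\|x-m_0\|.\tag{8}$$

Together, (7) and (8) give $(\kappa-K)\|x-m_0\|\le\eta$, that is, $\|x-m_0\|\le2\eta/(1-K)$.

**Step 5: this point belongs to $\hat{\mathcal M}$.** By (8), $f(x)\ge r_0-\varepsilon$. The triangle inequality gives $f\le r+h$, so $r(x)\ge r_0-\varepsilon-h>\alpha$. Thus $x$ lies in $\hat S$ and in the interior of $S$.

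Let $y$ be a nearest point of $x$ in $\mathcal Y$, and move away from it: $x'=x+t(x-y)$. Since $\mathcal Y$ is finite, we can fix $t>0$ so small that $x'\in S$ and every nearest point of $x'$ in $\mathcal Y$ is also a nearest point of $x$. Let $z$ be one of them. From $\|x-y\|=\|x-z\|=f(x)$ we get

$$f(x')^2=\|(x-z)+t(x-y)\|^2=(1+t)^2f(x)^2-t\|y-z\|^2.$$

On the other hand, the maximality of $x$ gives $f(x')\le f(x)+\kappa\|x'-x\|=(1+\kappa t)f(x)$. Therefore

$$\|y-z\|^2\ge\frac{(1+t)^2-(1+\kappa t)^2}{t}\,f(x)^2\ge2(1-\kappa)f(x)^2\ge(1-K)(r_0-\varepsilon)^2\ge\rho^2.$$

So $x\in\hat{\mathcal M}$. $\square$

## 3 Applications for different settings

In this section $S$ satisfies the rolling ball and $K$-regularity hypotheses of Theorem 1.

### 3.1 The original statement

Put $r_S=\operatorname{diam}(S)/2$. Theorem 1 of [1] assumes that $\mathcal Y\subset S$ is a finite $(\varepsilon,h)$-estimation of $\partial S$, that $\hat S$ is a $(0,\alpha)$-estimation of $S$, and that

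$$0<\alpha\le\varepsilon\le r_0/4,\qquad r_0^2-\frac{r_Sh^2}{r_0}-4\varepsilon r_S-\frac{h^2}{2}>0.\tag{9}$$

For positive constants $A,\dots,F$, set

$$\Phi(e)^2=Ah^2+B\frac{\varepsilon}{e}+C\frac{h^2}{e}+D\frac{h^2\varepsilon}{e^2}+E\frac{h^4}{e^2}+F\frac{\varepsilon^3}{e^2},\qquad \rho_j^2=\frac{(1-K)\,r_0^{\,j}\,\varepsilon}{2(1+K)(2r_0\varepsilon+3h^2)}.$$

The conclusion in [1] is that, for suitable constants, $\hat{\mathcal M}_{\rho,\hat S}(\mathcal Y)$ is an $(e,A'\varepsilon+B'h^2)$-estimation of $\mathcal M$ whenever $\Phi(e)\le\rho\le\rho_2$ and

$$e\ge2\varepsilon+\frac{h^2}{r_0},\qquad \Phi(e)^2\ge4\Big(\tau^2+h^2+\frac{\tau h^2}{r_0}\Big),\quad\text{where }\tau=2\varepsilon+\frac{h^2}{2r_0}.\tag{10}$$

The constants must be understood to depend only on $S$, $r_0$ and $K$, as in the corollaries of [1]. Otherwise a large $A$ makes the statement vacuous. Two corrections are then needed.

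1. We require $S_\alpha\subset\hat S\subset S$. The proof in [1] already uses such a property when it infers $\mathcal M\subset\hat S$ from $\alpha<r_0$.
2. We replace $\rho_2$, which does not scale as a length, by $\rho_3$, which does. This change is unnecessary when $r_0\ge4/9$.

**Corollary 1.** *Assume (9). Let $\mathcal Y\subset S$ be a finite $(\varepsilon,h)$-estimation of $\partial S$, and let $S_\alpha\subset\hat S\subset S$. Take any $A,D,E,F>0$ and*

$$B=8R^2,\qquad C=\frac{8R^2}{r_0},\qquad A'=\frac{2}{1-K},\qquad B'=\frac{2}{(1-K)r_0}.$$

*If $e>0$ and $\Phi(e)\le\rho\le\rho_3$, then $\hat{\mathcal M}_{\rho,\hat S}(\mathcal Y)$ is an $(e,A'\varepsilon+B'h^2)$-estimation of $\mathcal M$. When $r_0\ge4/9$, the same holds with $\rho_2$ in place of $\rho_3$. Conditions (10) are not needed.*

*Proof.* Since $r_S\ge r_0$, (9) gives $h^2<r_0^2-4\varepsilon r_0\le(r_0-2\varepsilon)^2$. Hence $\alpha+\varepsilon+h<r_0$.

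Next, $\rho_j^2\le(1-K)r_0^{j-1}/4$ and $(r_0-\varepsilon)^2\ge9r_0^2/16$. So $\rho_j\le(r_0-\varepsilon)\sqrt{1-K}$ for $j=3$, and also for $j=2$ when $r_0\ge4/9$. Theorem 1 therefore applies.

Finally, $\rho^2\ge\Phi(e)^2\ge8R^2\eta/e$ gives $8R^2\eta/\rho^2\le e$, and $2\eta/(1-K)=A'\varepsilon+B'h^2$. $\square$

### 3.2 Sample lying on $\partial S$

Theorem 1 allows $\varepsilon=0$, and its range for $\rho$ does not shrink when $\varepsilon$ is small compared with $h^2$. We write $d_h$ for the Hausdorff distance.

**Corollary 2.** *Let $d\ge2$, and let $\mathcal X_n$ be a finite $(0,\lambda n^{-1/(d-1)})$-estimation of $\partial S$, with $\lambda n^{-1/(d-1)}<r_0$. For $0<\rho\le r_0\sqrt{1-K}$,*

$$d_h\big(\mathcal M,\hat{\mathcal M}_{\rho,S}(\mathcal X_n)\big)\le\frac{8R^2\lambda^2}{r_0\rho^2}\,n^{-\frac{2}{d-1}}.$$

*Proof.* Apply Theorem 1 with $\alpha=\varepsilon=0$. The first error bound dominates the second because $\rho^2\le(1-K)R^2$. $\square$

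### 3.3 Support estimator not contained in $S$

Estimators such as unions of balls centered at sample points may extend beyond $S$. This costs only a constant factor.

**Corollary 3.** *In Theorem 1, replace $\hat S\subset S$ by the assumption that $d(\cdot,S)\le\beta$ on $\hat S$, for some $0\le\beta<r_0$. The conclusion still holds, with the first error bound multiplied by $(r_0+\beta)/(r_0-\beta)$.*

*Proof.* Only the points $x\in\hat{\mathcal M}\setminus S$ need a new argument. Let $s=d(x,S)$, attained at $p\in\partial S$, and take $u,\ell,m$ from Step 1. The ball $B(x,s)$ is disjoint from $B(m,\ell)$, so $x=p-su$ and $\|x-m\|\le R+\beta$. By (4) and (5), every $y\in\mathcal Y$ satisfies

$$\Big(1-\frac{s}{r_0}\Big)\|y-p\|^2\le\|y-x\|^2-s^2\le2\|y-p\|^2+2r_0\varepsilon.$$

Apply the right half to a point within $h$ of $p$, and the left half to a nearest point $y$ of $x$ with $\|y-p\|\ge\rho/2$. This gives $(r_0-\beta)\rho^2\le8r_0^2\eta$. Hence

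$$\|x-m\|\le\frac{8r_0^2(R+\beta)\eta}{(r_0-\beta)\rho^2}\le\frac{r_0+\beta}{r_0-\beta}\cdot\frac{8R^2\eta}{\rho^2}.\qquad\square$$

In particular, an arbitrary $(0,\alpha)$-estimation $\hat S$ of $S$ can still be used, provided it is first thickened to $\{x:d(x,\hat S)\le\alpha\}$. The thickened set contains $S$ and lies within $\alpha\le r_0/4$ of it. Corollary 1 therefore holds for it, with $B$ and $C$ multiplied by $5/3$.

## 4 Counterexamples

Let $S$ be a closed ball of radius $r_0$ in $\mathbb R^d$, $d\ge2$. Then $\mathcal M$ is a single point and we may take $K=0$. Let $\mathcal Y\subset\partial S$ be a finite $(0,h)$-estimation of $\partial S$, and put $\alpha=\varepsilon=h^2/r_0$. With these choices $\rho_2^2=r_0/10$ and $\rho_3^2=r_0^2/10$.

Fix any positive constants $A,\dots,F$, and put $e=Th^2$ with $T\ge3/r_0$. As $h\to0$,

$$\Phi(e)^2\longrightarrow\frac{B/r_0+C}{T}+\frac{D/r_0+E}{T^2}>0.$$

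Choose $T$ so large that this limit is below both $\rho_2^2$ and $\rho_3^2$. For small $h$, conditions (9) and (10) then hold, and $\Phi(e)\le\min(\rho_2,\rho_3)$. The statement of [1] would imply that the estimator is nonempty for every $\rho\in[\Phi(e),\rho_2]$.

### 4.1 The support estimator

Let $\hat S$ be the interior of $S$ with the finitely many bisecting hyperplanes of pairs of points of $\mathcal Y$ removed. This set is open and dense in $S$, so it is a $(0,\alpha)$-estimation of $S$. None of its points has two nearest points in $\mathcal Y$, so the estimator is empty for every $\rho>0$. The first correction is thus needed, whether the upper bound is $\rho_2$ or $\rho_3$.

### 4.2 The range of the parameter

Take $\hat S=S$, $r_0=1/100$ and $\rho=\rho_2$. Then $\rho^2=10^{-3}$ exceeds $\operatorname{diam}(S)^2=4\cdot10^{-4}$, so the estimator is again empty. The bound $\rho_2$ therefore cannot be kept for all $r_0$, even when $S$ is known exactly.
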